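# Convex Constraints That Need No Qualification for Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** In Lagrange duality, affine constraints need no constraint qualification. We ask which convex constraints have this property for surrogate duality. Call a family of continuous convex functions qualification-free if it contains the continuous affine functions and each of its consistent finite systems has surrogate strong duality for all upper semicontinuous quasiconvex objectives. We prove that a Banach space has a largest such family if and only if it is finite-dimensional. On $\mathbb R^n$, we describe its members explicitly when their feasible set is bounded, and when they are differentiable and $n\ge3$. We also characterize the closed convex subsets of $\mathbb R^n$ over which every consistent finite linear system has surrogate min-max duality. They are the sets that are polyhedral at every non-extreme point and satisfy an extension condition on faces of dimension at least two.

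**Keywords** quasiconvex programming · surrogate duality · constraint qualification · strict convexity · polyhedrality

**Mathematics Subject Classification (2020)** 90C26 · 90C46 · 52A20

## 1 Introduction

Most duality theorems in mathematical programming require a constraint qualification. For Lagrange strong duality, the weakest one is the closed cone constraint qualification (CCCQ); see [1,2]. It must be checked anew for each system, so it is useful to know classes of constraints for which it is automatic. The classical example is the class of affine constraints. Some larger classes have no duality gap, although multipliers may fail to exist; see [3,4].

Surrogate duality aggregates the constraints into one inequality, and it applies to quasiconvex objectives; see [5–7]. Penot and Volle [8] obtained surrogate multipliers under a generalized Slater condition. Suzuki and Kuroiwa [9] found the weakest qualifications, S-CCCQ for strong duality and S-BCQ for min-max duality. They separated S-CCCQ from CCCQ by the constraint $x^2\le0$.

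A single inequality, however, is its own surrogate, and the advantage may disappear in a system. In the plane, $x_1^2\le0$ loses S-CCCQ when $x_2\le0$ is added. In contrast, $x_1^2+x_2^2\le1$ keeps it under any finitely many consistent linear inequalities, even tangent ones. Which constraints can be used freely, together with affine constraints and with each other? To our knowledge, this question has not been studied. The closest work in spirit is Klee's study of maximal classes of sets for separation theorems [10].

In this paper, we prove that in $\mathbb R^n$ each constraint can be tested separately. If each of finitely many convex systems keeps S-CCCQ under any two consistent linear inequalities, then so does their combination, provided it is consistent. This yields a largest qualification-free family containing the affine functions. In every infinite-dimensional Banach space, no largest family exists.

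We then determine which ground sets and scalar constraints in $\mathbb R^n$ pass the test. The description is complete for min-max duality. For strong duality, it covers bounded feasible sets, and differentiable constraints when $n\ge3$. The proofs rest on a rigidity property: if S-BCQ survives every consistent linear inequality and the feasible set has dimension at least two, then Lagrange min-max duality already holds.

Section 2 fixes the notation. Section 3 treats the largest family for surrogate duality. Section 4 gives the geometric descriptions for surrogate min-max duality. Section 5 treats differentiable constraints and compares the results with Lagrange duality.

## 2 Preliminaries

Let $X$ be a real locally convex Hausdorff space with dual $X^*$. Let $\operatorname{Aff}(X)$ be the space of continuous affine functions on $X$, and let $\nabla a$ be the linear part of $a\in\operatorname{Aff}(X)$. For a nonempty convex set $Z$, put
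$$V(Z):=\{\ell\in\operatorname{Aff}(X)\mid \ell\le0\text{ on }Z\},\qquad V_0(Z):=\{\ell\in V(Z)\mid \ell\text{ has a zero in }Z\}.$$
We write $N_Z(x)$ for the normal cone, $Z^\perp$ for the set of $u\in X^*$ constant on $Z$, and $\dim Z$ for the dimension of the affine hull. The relative interior of a finite-dimensional convex set is denoted by $\operatorname{ri}Z$. A polyhedron is an intersection of finitely many closed half-spaces.

A *system* is an expression $\sigma=\{g(x)\in-K\mid x\in C\}$. Here $C\subset X$ is closed and convex, $K$ is a closed convex cone in a locally convex Hausdorff space $Y$, and $g:X\to Y$ is continuous and $K$-convex. Let $K^+$ be the positive polar cone of $K$. The feasible set and the surrogate sets are
$$A(\sigma):=C\cap g^{-1}(-K),\qquad B_\lambda:=\{x\in C\mid\lambda\circ g(x)\le0\}\quad(\lambda\in K^+).$$
The system is *consistent* iff $A(\sigma)\ne\emptyset$. We write $A$ for $A(\sigma)$ when the system is clear.

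The combination $\sigma_1\wedge\sigma_2$ has ground set $C_1\cap C_2$, map $(g_1,g_2)$ and cone $K_1\times K_2$. For continuous convex $h_i:X\to\mathbb R$, the system $\{h_1(x)\le0,\dots,h_m(x)\le0\mid x\in X\}$ is denoted by $[h_1,\dots,h_m]$. The system with ground set $C$ and $Y=\{0\}$ is denoted by $[C]$.

For a consistent system, define
$$M(\sigma):=\{\ell\in\operatorname{Aff}(X)\mid\exists\lambda\in K^+,\ \ell\le\lambda\circ g\text{ on }C\},\qquad S(\sigma):=\bigcup_{\lambda\in K^+}V(B_\lambda).$$
Then $M(\sigma)$ is a convex cone, and $M(\sigma)\subset S(\sigma)\subset V(A)$. Identify $(u,\alpha)\in X^*\times\mathbb R$ with $u-\alpha$. By the Fenchel duality theorem and [9, Propositions 3.1 and 4.1], the four qualifications in [9] take the following forms:
$$\begin{aligned}
\text{CCCQ:}&\quad V(A)=M(\sigma),&\qquad \text{[CQ2]:}&\quad V_0(A)\subset M(\sigma),\\
\text{S-CCCQ:}&\quad V(A)=S(\sigma),&\qquad \text{S-BCQ:}&\quad V_0(A)\subset S(\sigma).
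\end{aligned}$$
The first row characterizes Lagrange strong and min-max duality. If $A$ is compact, then every $\ell$ attains its maximum on $A$, so S-BCQ and S-CCCQ coincide.

**Theorem 2.1** [9] *Let $\sigma$ be consistent, and consider the statement*
$$\exists\lambda\in K^+,\quad \inf_{x\in A}f(x)=\inf_{x\in B_\lambda}f(x).\tag{1}$$

*(i) S-CCCQ holds if and only if (1) holds for every upper semicontinuous quasiconvex $f:X\to\overline{\mathbb R}$.*

*(ii) S-BCQ holds if and only if (1) holds for every proper lower semicontinuous convex $f$ that attains a finite minimum on $A$ and for which $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is $w^*$-closed.*

Here $f^*$ is the Fenchel conjugate and $\delta_A$ is the indicator function. We use the following standard results; see [11,12]. In them, $D$ is a nonempty convex set.

- **(R1)** Let $h_1,\dots,h_m$ be real-valued and convex. If they are all negative at some point of $D$, and $\ell\in V(D\cap\{h_1\le0,\dots,h_m\le0\})$, then $\ell\le\sum t_ih_i$ on $D$ for some $t\in\mathbb R^m_+$. If there is no such point, then $\sum t_ih_i\ge0$ on $D$ for some nonzero $t\in\mathbb R^m_+$.
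- **(R2)** If a continuous convex $\varphi:X\to\mathbb R$ is nonnegative on $D$, then $\varphi+c\ge0$ on $X$ for some $c\in V(D)$.
- **(R3)** Every consistent finite system of affine inequalities on $X$ satisfies CCCQ (the Farkas lemma).
- **(R4)** Let $Z_1,Z_2\subset\mathbb R^n$ be nonempty and convex. If their relative interiors meet, then $V(Z_1\cap Z_2)=V(Z_1)+V(Z_2)$. Otherwise, they can be separated by a hyperplane that does not contain their union.
- **(R5)** If $D\subset\mathbb R^n$ is disjoint from a nonempty polyhedron, then the two sets can be separated by a hyperplane that does not contain $D$ [11, Theorem 20.2].

**Lemma 2.1** *For consistent systems, the following statements hold:*

*(i) if $\ell\in V(B_\lambda)\setminus M(\sigma)$, then $\lambda\circ g\ge0$ on $C$;*

*(ii) $M(\sigma_1)\subset M(\sigma_1\wedge\sigma_2)$ and $S(\sigma_1)\subset S(\sigma_1\wedge\sigma_2)$;*

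*(iii) if $a_1,\dots,a_k\in M(\sigma)$, then $\sigma$ and $\sigma\wedge[a_1,\dots,a_k]$ have the same sets $A$, $M$ and $S$.*

*Proof* Statement (i) follows from (R1). For (ii), take the second multiplier to be zero. For (iii), let $a_j\le\mu_j\circ g$ on $C$, with $\mu_j\in K^+$. Then $a_j\le0$ on $A$, and for $\lambda\in K^+$ and $t_j\ge0$,
$$\lambda\circ g+\sum t_ja_j\le\Big(\lambda+\sum t_j\mu_j\Big)\circ g\quad\text{on }C.$$
This gives the inclusions opposite to those in (ii). □

## 3 The Largest Qualification-Free Family for Surrogate Duality

We begin with the notions studied in this section.

**Definition 3.1** Let $k\ge1$. A consistent system $\sigma$ satisfies S-CCCQ$_k$ iff every consistent system $\sigma\wedge[c_1,\dots,c_k]$ with $c_j\in\operatorname{Aff}(X)$ satisfies S-CCCQ. The condition S-BCQ$_k$ is defined in the same way.

**Definition 3.2** A family of continuous convex functions $X\to\mathbb R$ is *qualification-free* iff it contains $\operatorname{Aff}(X)$ and every consistent system $[h_1,\dots,h_m]$ of its members satisfies S-CCCQ.

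**Definition 3.3** A consistent system $\sigma$ satisfies *condition (L)* iff one of the following holds:

- $\dim A\ge2$ and [CQ2] holds;
- $\dim A=1$ and $M(\sigma)$ contains every $\ell\in\operatorname{Aff}(X)$ that vanishes identically on $A$;
- $\dim A=0$.

The next proposition is the rigidity property mentioned in the introduction.

**Proposition 3.1** *S-BCQ$_1$ implies (L).*

*Proof* Let $\ell\in V_0(A)$. It suffices to prove $\ell\in M(\sigma)$ in two cases.

First, suppose that $\ell$ vanishes at distinct points $p,q\in A$. Choose $c\in\operatorname{Aff}(X)$ with $c(p)=-1$ and $c(q)=1$, and put $\tau:=\sigma\wedge[c]$. The function $\ell+c$ is nonpositive on $A(\tau)$ and vanishes at $(p+q)/2\in A(\tau)$. By S-BCQ, it is nonpositive on
$$\{x\in C\mid\lambda\circ g(x)+tc(x)\le0\}$$
for some $\lambda\in K^+$ and $t\ge0$. This set cannot contain $q$, so $t>0$. Hence $\lambda\circ g+tc$ is negative at $p$. By Lemma 2.1 (i), there are $\mu\in K^+$ and $s\ge0$ with
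$$\ell+c\le\mu\circ g+sc\quad\text{on }C.$$
Evaluation at $p$ gives $s\le1$, and evaluation at $q$ gives $s\ge1$. Thus $\ell\in M(\sigma)$.

Next, suppose that $\dim A\ge2$ and that $p$ is the only zero of $\ell$ in $A$. Put $\tau:=\sigma\wedge[-\ell]$, so that $A(\tau)=\{p\}$. Choose $q_+,q_-\in A$ such that $p,q_+,q_-$ are affinely independent. Choose $c\in\operatorname{Aff}(X)$ with
$$c(p)=0,\qquad(\ell+c)(q_+)=1,\qquad(\ell-c)(q_-)=1.$$
By S-BCQ, there are $\lambda_\pm\in K^+$ and $t_\pm\ge0$ such that $\ell\pm c$ is nonpositive on
$$\{x\in C\mid\lambda_\pm\circ g(x)-t_\pm\ell(x)\le0\}.$$
This set cannot contain $q_\pm$, so $t_\pm>0$.

If $\lambda_\pm\circ g-t_\pm\ell\ge0$ on $C$ for one of the signs, then $\ell\in M(\sigma)$. Otherwise, Lemma 2.1 (i) puts both $\ell+c$ and $\ell-c$ in $M(\tau)$. Their average also lies in $M(\tau)$, so $(1+s)\ell\le\mu\circ g$ on $C$ for some $\mu\in K^+$ and $s\ge0$. Again $\ell\in M(\sigma)$. □

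For $a\in V_0(A)$, put
$$\sigma_a:=\sigma\wedge[-a],\qquad A_a:=A(\sigma_a)=\{x\in A\mid a(x)=0\}.$$
Propositions 3.2 and 3.3 use the idea of facial reduction, due to Borwein and Wolkowicz [13]; for a version with two convex sets, see [14]. Condition (L) ensures that the reducing inequalities come from multipliers of the original system.

**Proposition 3.2** *Assume that $\sigma_a$ satisfies (L) for every $a\in V_0(A)$. Let $c_1,\dots,c_k\in\operatorname{Aff}(X)$ generate the convex cone $G$, and assume that $P:=\{c_1\le0,\dots,c_k\le0\}$ meets $A$. Then there is $a\in V_0(A)\cap(-G)$ such that*
$$A\cap P\subset A_a,\qquad V(A\cap P)=V(A_a)+G.$$

*Proof* The set $W:=V(A)\cap(-G)$ is a finite-dimensional convex cone whose elements vanish on $A\cap P$. Take $a\in\operatorname{ri}W$ and put $Z:=A_a$. Then $A\cap P=Z\cap P$. If $b\in W$, then $a-\varepsilon b\in W$ for small $\varepsilon>0$, so $b$ vanishes on $Z$.

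Only the inclusion $V(Z\cap P)\subset V(Z)+G$ needs proof. If $\dim Z\le1$, then $Z$ is a polyhedron in its affine hull, and the inclusion follows from (R3) in that hull. Let $\dim Z\ge2$.

We claim that every $c\in G$ that is nonnegative on $Z$ vanishes on $Z$. Indeed, such a $c$ vanishes on $Z\cap P$, so $-c\in V_0(Z)\subset M(\sigma_a)$. Therefore $-c+ta\in M(\sigma)$ for some $t\ge0$. This function belongs to $W$, and the claim follows.

Now let $\ell\in V(Z\cap P)\setminus V(Z)$. The nonempty convex set
$$\{(c_1(x),\dots,c_k(x))\mid x\in Z,\ \ell(x)>0\}$$
is disjoint from $-\mathbb R^k_+$. By (R5), some $c\in G$ is nonnegative on $Z\cap\{\ell>0\}$ and positive at one of its points. By the claim, $c(x_1)<0$ for some $x_1\in Z$.

We have $\ell\le0$ on $Z\cap\{c<0\}$. Taking limits along segments from $x_1$, we obtain $\ell\le0$ on $Z\cap\{c\le0\}$. By (R1), $\ell-sc\in V(Z)$ for some $s\ge0$. □

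**Theorem 3.1** *For a consistent system $\sigma$, the following conditions are equivalent:*

*(i) $\sigma$ satisfies S-CCCQ$_2$;*

*(ii) $\sigma$ satisfies S-CCCQ$_k$ for every $k$.*

*Proof* Assume (i). Each $\sigma_a$ satisfies S-BCQ$_1$, and hence (L). Let $\rho:=\sigma\wedge[c_1,\dots,c_k]$ be consistent, and take $G$ and $a$ as in Proposition 3.2.

For $\ell\in V(A(\rho))$, there is $c\in G$ with $\ell\le c$ on $A_a$. Thus $\ell$ is nonpositive on the feasible set of $\sigma\wedge[-a,c]$, which contains $A(\rho)$. Since $-a,c\in G\subset M(\rho)$, condition (i) and Lemma 2.1 give
$$\ell\in S(\sigma\wedge[-a,c])\subset S(\rho\wedge[-a,c])=S(\rho).$$
This proves (ii). The converse is immediate. □

We now combine two nonlinear systems.

**Proposition 3.3** *Let $\sigma_1,\sigma_2$ be systems on $\mathbb R^n$ satisfying S-BCQ$_k$ for every $k$, and let $\sigma:=\sigma_1\wedge\sigma_2$ be consistent. Then there are $a_1,\dots,a_r\in M(\sigma)$ such that the systems $\tau_i:=\sigma_i\wedge[a_1,\dots,a_r]$ satisfy*
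$$V(A(\sigma))=V(A(\tau_1))+V(A(\tau_2)).$$

*Proof* Write $Z_i:=A(\tau_i)$, and choose the finite list in $M(\sigma)$ so that $\dim Z_1+\dim Z_2$ is minimal. By Lemma 2.1, $Z_1\cap Z_2=A(\sigma)$ and $M(\tau_i)\subset M(\sigma)$. By Proposition 3.1, both $\tau_i$ satisfy (L). We may assume $\dim Z_1\le\dim Z_2$.

If $\dim Z_1=0$, then $A(\sigma)=Z_1$ and the assertion holds. If $\dim Z_2\le1$, then both sets are polyhedra and (R3) applies. Let $\dim Z_1\ge1$ and $\dim Z_2\ge2$. By (R4), it suffices to show that the relative interiors meet.

Suppose that they do not. Then some affine $b$ is nonnegative on $Z_1$, nonpositive on $Z_2$, and not identically zero on $Z_1\cup Z_2$. It vanishes on $A(\sigma)$, so (L) gives $b\in M(\tau_2)\subset M(\sigma)$.

Adding $b$ to the list leaves $Z_2$ unchanged and replaces $Z_1$ by $Z_1\cap\{b=0\}$. By minimality, $b$ vanishes on $Z_1$. Now (L) gives $-b\in M(\tau_1)\subset M(\sigma)$. Adding $-b$ to the list shows in the same way that $b$ vanishes on $Z_2$, a contradiction. □

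**Theorem 3.2** *Let $\sigma_1,\dots,\sigma_m$ be systems on $\mathbb R^n$ satisfying S-CCCQ$_2$. If $\sigma_1\wedge\dots\wedge\sigma_m$ is consistent, then it satisfies S-CCCQ$_2$, and in particular S-CCCQ.*

*Proof* By induction, we may take $m=2$. By Theorem 3.1, additional affine inequalities can be absorbed into $\sigma_1$. It therefore suffices to prove S-CCCQ for $\sigma:=\sigma_1\wedge\sigma_2$.

By Theorem 3.1, Proposition 3.3 applies, and the resulting systems $\tau_1,\tau_2$ satisfy S-CCCQ$_k$ for every $k$. Let $\ell\in V(A(\sigma))$, and write $\ell=\ell_1+\ell_2$ with $\ell_i\in V(A(\tau_i))$.

Suppose that $\ell_2\in M(\tau_2)$. The function $\ell$ is nonpositive on the feasible set of $\tau_1\wedge[\ell_2]$, which contains $A(\sigma)$. Since $\ell_2\in M(\sigma)$, Lemma 2.1 gives
$$\ell\in S(\tau_1\wedge[\ell_2])\subset S(\sigma).$$
The case $\ell_1\in M(\tau_1)$ is symmetric.

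In the remaining case, $\ell_i\in S(\tau_i)\setminus M(\tau_i)$ for both $i$. Let $\lambda_i$ be a multiplier of $\tau_i$ on whose surrogate set $\ell_i$ is nonpositive. By Lemma 2.1 (i), each of the two aggregated constraint functions is nonnegative on its ground set. Hence the surrogate set of $\tau_1\wedge\tau_2$ for $(\lambda_1,\lambda_2)$ is the intersection of the two surrogate sets. Thus $\ell\in S(\tau_1\wedge\tau_2)=S(\sigma)$. □

Let $\mathcal E(X)$ be the family of continuous convex $h:X\to\mathbb R$ such that $[h]$ is inconsistent or satisfies S-CCCQ$_2$. The following is the main result of this section.

**Theorem 3.3** *For a Banach space $X$, the following conditions are equivalent:*

*(i) $X$ is finite-dimensional;*

*(ii) $\mathcal E(X)$ is qualification-free;*

*(iii) there is a largest qualification-free family on $X$.*

*When they hold, the largest family is $\mathcal E(X)$.*

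*Proof* Every qualification-free family is contained in $\mathcal E(X)$. By (R3) and Theorem 3.1, $\operatorname{Aff}(X)\cup\{h\}$ is qualification-free for each $h\in\mathcal E(X)$. Thus $\mathcal E(X)$ is the union of all qualification-free families. This proves the equivalence of (ii) and (iii), and the last assertion. Theorem 3.2 shows that (i) implies (ii).

Let $X$ be infinite-dimensional. We construct two members of $\mathcal E(X)$ that violate (ii). Let $H$ be the Hilbert space of square-summable sequences $(y_j)_{j\ge1}$, with closed unit ball $U$.

*Step 1.* Let $T:H\to X$ be bounded and linear. The set $F:=T(U)$ is convex and weakly compact. We show that its distance function $d_F$ belongs to $\mathcal E(X)$. Note that
$$b\le\|\nabla b\|\,d_F\quad\text{for all }b\in V(F).\tag{2}$$
Let $\rho:=[d_F,c_1,\dots,c_k]$ be consistent, with $c_j$ affine, and define $P$ and $G$ as in Proposition 3.2.

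Suppose that $T^{-1}(P)$ meets the open unit ball, and let $\ell\in V(F\cap P)$. Applying (R1), (R2) and (R3) in $H$, we find $t\ge0$ and $c\in G$ such that
$$\ell(Ty)\le t(\|y\|-1)+c(Ty)\quad(y\in H).$$
Then $\ell-c\in V(F)$, so $\ell\in M(\rho)$ by (2).

Otherwise, $\|y\|-1\ge0$ on $T^{-1}(P)$. By (R2) and (R3), some $c\in G$ satisfies $c(Ty)\ge1-\|y\|$ on $H$. Thus $c\ge0$ on $F$. The zeros of $c\circ T$ in $U$ form a convex subset of the unit sphere, so there is at most one. Hence $F\cap\{c\le0\}=F\cap P$ is a single point. By (2), for $t>\|\nabla c\|$,
$$td_F+c\ge(t-\|\nabla c\|)d_F.$$
The surrogate set $\{td_F+c\le0\}$ therefore equals $A(\rho)$. In both cases, $\rho$ satisfies S-CCCQ.

*Step 2.* Choose a biorthogonal sequence $(e_j,e_j^*)_{j\ge0}$ in $X\times X^*$ with $\|e_j\|=1$. Define
$$\psi(y):=\sum_{j\ge1}2^{-j}y_j,\qquad T_\pm y:=\sum_{j\ge1}4^{-j}y_je_j\pm\psi(y)e_0,\qquad F_\pm:=T_\pm(U).$$
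If $T_+y=T_-z$, then $y=z$ and $\psi(y)=0$. Hence $F_+\cap F_-=T_+(U\cap\ker\psi)$. This set is infinite-dimensional, and $e_0^*$ vanishes on it.

If $[d_{F_+},d_{F_-}]$ satisfied S-BCQ$_1$, then Proposition 3.1 would give $t\ge0$ with
$$e_0^*\le t(d_{F_+}+d_{F_-})\quad\text{on }X.$$
For $j\ge1$, we have $2^{-j}e_0\pm4^{-j}e_j\in F_\pm$. Evaluation at $2^{-j}e_0+4^{-j}e_j$ gives $2^{-j}\le2t\,4^{-j}$ for all $j$, which is impossible. Since $d_{F_\pm}\in\mathcal E(X)$, condition (ii) fails. □

## 4 Qualification-Free Constraints for Surrogate Min-Max Duality

In this section, we describe the ground sets and scalar constraints that satisfy S-BCQ$_2$. When the feasible set is compact, this is the same condition as S-CCCQ$_2$. We first reduce it to a condition on exposed faces.

**Theorem 4.1** *For a consistent system $\sigma$, the following conditions are equivalent:*

*(i) $\sigma$ satisfies S-BCQ$_2$;*

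*(ii) for every $a\in V_0(A)$, the system $\sigma_a$ satisfies S-BCQ and (L);*

*(iii) $\sigma$ satisfies S-BCQ$_k$ for every $k$.*

*Proof* Condition (iii) implies (i), and (i) implies (ii) by Proposition 3.1.

Assume (ii). Let $\rho:=\sigma\wedge[c_1,\dots,c_k]$ be consistent. Take $G$ and $a$ as in Proposition 3.2, and put $Z:=A_a$. By Lemma 2.1,
$$S(\sigma_a)\subset S(\rho),\qquad M(\sigma_a)+G\subset M(\rho).$$
Let $\ell\in V(A(\rho))$ vanish at $p\in A(\rho)$. If $\ell\in V(Z)$, then $\ell\in V_0(Z)\subset S(\sigma_a)\subset S(\rho)$.

Otherwise, $\ell(q)>0$ for some $q\in Z$. Choose $c\in G$ with $\ell\le c$ on $Z$. Then $c(p)=0$ and $c(q)>0$. If $\dim Z\ge2$, then $\ell-c\in V_0(Z)\subset M(\sigma_a)$. If $\dim Z=1$, then $\ell-(\ell(q)/c(q))c$ vanishes at $p$ and $q$, hence on $Z$, and so it belongs to $M(\sigma_a)$. In both cases, $\ell\in M(\rho)$. □

**Remark 4.1** Theorem 3.2 remains true with S-BCQ in place of S-CCCQ. Use Theorem 4.1 instead of Theorem 3.1, and observe that if $\ell$ vanishes at a feasible point, then so do $\ell_1$ and $\ell_2$. The counterexample in Theorem 3.3 violates S-BCQ$_1$, so that theorem also holds for min-max duality.

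A convex set $C\subset\mathbb R^n$ is *polyhedral at* $z\in C$ iff it coincides with a polyhedron near $z$.

**Definition 4.1** A nonempty closed convex set $C\subset\mathbb R^n$ is *S-polyhedral* iff the following conditions hold:

- **(P1)** $C$ is polyhedral at each of its non-extreme points;
- **(P2)** $N_F(x)=N_C(x)+F^\perp$ for every face $F$ of $C$ with $\dim F\ge2$ and every $x\in F$.

Condition (P2) says that each affine function supporting such a face agrees on it with one supporting $C$. It is a pointwise analogue of niceness of cones; see [15]. The next proposition is a local variant of Klee's characterization of polyhedrality by closed cones of feasible directions [16]. We include a proof.

**Proposition 4.1** *Let $C\subset\mathbb R^n$ be closed and convex, and let $z\in C$. For $u\in N_C(z)$, put $C^u:=\{x\in C\mid\langle u,x-z\rangle=0\}$. Then $C$ is polyhedral at $z$ if and only if*
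$$N_{C^u}(z)=N_C(z)+\mathbb Ru\quad\text{for all }u\in N_C(z).\tag{3}$$

*Proof* Normal cones are local, so necessity follows from (R3).

For sufficiency, let $z=0$ and $N:=N_C(0)$. We use the following observation twice. If a convex set containing $0$ generates a polyhedral cone, then it coincides with that cone near $0$. Indeed, it contains the convex hull of $0$ and a finite set of generators.

By (3), $N+\mathbb Ru$ is closed for every $u\in N$. We show that every closed convex cone with this property is polyhedral. We use induction on $\dim N-\dim E$, where $E:=N\cap(-N)$. The case $N=E$ is clear.

For $u\in N\setminus E$, the closed cone $N+\mathbb Ru$ has the same span as $N$ and a larger lineality space. It inherits the property, because
$$N+\mathbb Ru+\mathbb Rw=N+\mathbb R(u+w)\quad(w\in N).$$
It is therefore polyhedral. Since it is generated by $N-u$, the cone $N$ is polyhedral at $u$. A compact base of the pointed cone $N\cap E^\perp$ is then polyhedral at each of its points. Its extreme points cannot accumulate, so it is a polytope. Thus $N$ is polyhedral.

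Let $Q:=\operatorname{cl}\operatorname{cone}C$, the polar cone of $N$. Taking polars in (3) gives
$$\operatorname{cl}\operatorname{cone}C^u=Q\cap\ker u\quad(u\in N).$$
Every nonempty face of the polyhedral cone $Q$ has this form, and a convex set contains the relative interior of its closure. Hence $\operatorname{cone}C$ contains the relative interior of every face of $Q$. Therefore $\operatorname{cone}C=Q$, and the observation applies again. □

**Theorem 4.2** *For a nonempty closed convex set $C\subset\mathbb R^n$, the following conditions are equivalent:*

*(i) every consistent system $\{c_1(x)\le0,\dots,c_k(x)\le0\mid x\in C\}$ with affine $c_j$ satisfies S-BCQ;*

*(ii) $[C]$ satisfies S-BCQ$_2$;*

*(iii) $C$ is S-polyhedral.*

*If $C$ is compact, S-BCQ may be replaced by S-CCCQ.*

*Proof* Conditions (i) and (ii) are equivalent by Theorem 4.1. For $a\in V_0(C)$, put $Z:=C\cap\{a=0\}$. The system $[C]_a$ has only one scalar constraint, so it satisfies S-BCQ. An affine function $\ell$ vanishing at $x\in Z$ belongs to $M([C]_a)$ exactly when
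$$\nabla\ell\in N_C(x)-\mathbb R_+\nabla a=N_C(x)+\mathbb R\nabla a.$$
By Theorem 4.1, condition (ii) therefore means that, for every such $a$,
$$N_Z(x)=N_C(x)+\mathbb R\nabla a\tag{4}$$
holds for all $x\in Z$ if $\dim Z\ge2$, and for all $x\in\operatorname{ri}Z$ if $\dim Z=1$.

Assume (ii). A non-extreme point $z$ of $C$ is non-extreme in every face containing it. Hence (4) gives (3), and (P1) follows.

Let $F$ be a face with $\dim F\ge2$, and take $z\in\operatorname{ri}F$. Since $C$ is polyhedral at $z$, there is $u\in N_C(z)$ with $z\in\operatorname{ri}C^u$. Two faces with a common relative interior point coincide, so $F=C^u$. For $x\in F$, (4) gives
$$N_F(x)=N_C(x)+\mathbb Ru\subset N_C(x)+F^\perp\subset N_F(x).$$
This is (P2).

Conversely, assume (iii). Let $\dim Z\ge1$ and $z\in\operatorname{ri}Z$. By (P1) and Proposition 4.1,
$$Z^\perp=N_Z(z)=N_C(z)+\mathbb R\nabla a.$$
This settles the case $\dim Z=1$. Every element of $N_C(z)$ is constant on $Z$, so $N_C(z)\subset N_C(x)$ for all $x\in Z$. If $\dim Z\ge2$, then (P2) gives
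$$N_Z(x)=N_C(x)+Z^\perp=N_C(x)+\mathbb R\nabla a.$$
Thus (ii) holds. The last assertion follows because the feasible sets are then compact. □

**Remark 4.2** Polyhedra, strictly convex bodies and closed convex sets in the plane are S-polyhedral when nonempty. By Remark 4.1, so is every nonempty finite intersection of S-polyhedral sets.

Condition (P2) cannot be omitted. The epigraph of $y\mapsto\max\{\|y\|-1,0\}^2$ on the Euclidean plane satisfies (P1). It violates (P2) on the boundary circle of its flat face.

For a scalar constraint, the defining function matters as well as the feasible set.

**Theorem 4.3** *Let $h:X\to\mathbb R$ be continuous and convex, with $A:=\{h\le0\}\ne\emptyset$. If $\dim A\le1$, then $[h]$ satisfies S-BCQ$_2$ if and only if it satisfies (L). If $\dim A\ge2$, then $[h]$ satisfies S-BCQ$_2$ if and only if the following conditions hold:*

*(a) $[h]$ satisfies [CQ2];*

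*(b) $[A]$ satisfies S-BCQ$_2$, which for $X=\mathbb R^n$ means that $A$ is S-polyhedral;*

*(c) for every $a\in V_0(A)$ with $\dim A_a\le1$, either $A_a=\{th\le a\}$ for some $t\ge0$, or $N_{A_a}(x)=N_A(x)+\mathbb R\nabla a$ for all $x\in A_a$.*

*If $X=\mathbb R^n$ and $A$ is bounded, these criteria characterize $h\in\mathcal E(\mathbb R^n)$.*

*Proof* Condition (L) is necessary by Proposition 3.1, so assume it. We examine condition (ii) of Theorem 4.1, noting that $S([h])=V(A)$.

Let $\dim A\le1$. If $A_a=A$, then $[h]_a$ inherits S-BCQ and (L). Otherwise, $A_a=\{p\}$ for an endpoint $p$ of $A$. Let $\ell(p)=0$. Either $\ell\in V(A)\subset S([h]_a)$, or $\ell+ta$ vanishes on $A$ for some $t>0$. In the latter case, (L) gives $\ell\in M([h]_a)$. This proves the first assertion.

Let $\dim A\ge2$, so that (L) is (a). For $\ell\in V_0(A_a)$, condition (a) gives
$$\ell\in M([h]_a)\iff\exists t\ge0,\ \ell+ta\in V(A)\iff\ell\in M([A]_a).$$
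Each $[A]_a$ has only one scalar constraint and so satisfies S-BCQ. By Theorem 4.1, all $[h]_a$ therefore satisfy (L) exactly when (b) holds. The same equivalence shows that the second alternative in (c) is [CQ2] for $[h]_a$.

Now S-BCQ for $[h]_a$ follows from (L) if $\dim A_a\ge2$, and from either alternative in (c) otherwise. Thus (a)–(c) are sufficient, and only the necessity of (c) remains.

Let $\dim A_a\le1$. Suppose that $[h]_a$ satisfies S-BCQ and that there is $\ell\in V_0(A_a)\setminus M([h]_a)$. Consider the convex cone
$$\Lambda:=\{(t,s)\in\mathbb R^2_+\mid th-sa\ge0\text{ on }X\}.$$
By (a), it contains a pair with $s=1$. It therefore has a relative interior point $(t_0,1)$. Since $a$ is nonconstant, $t_0>0$. Put $F:=\{t_0h\le a\}$, which contains $A_a$. If $(t,s)\in\Lambda$, then $(t_0,1)-\varepsilon(t,s)\in\Lambda$ for small $\varepsilon>0$, so $th-sa$ vanishes on $F$.

Both $a$ and $-a$ belong to $M([h]_a)$. Hence $\ell+ra\in V_0(A_a)\setminus M([h]_a)$ for every $r\in\mathbb R$. By S-BCQ and Lemma 2.1 (i), this function is nonpositive on the surrogate set of some multiplier in $\Lambda$, and thus on $F$. Since $r$ is arbitrary, $a=0$ on $F$. Then $h\le0$ on $F$, so $F=A_a$. This is the first alternative in (c).

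The last assertion follows from compactness of $A$. □

## 5 Comparisons with Lagrange Duality

In this section, we identify the differentiable constraints that need no qualification and compare the two duality theories.

A continuous convex function $h$ is of *polyhedral type* iff $\{h\le0\}$ is a nonempty polyhedron and $[h]$ satisfies CCCQ. It is of *strict type* iff
$$h(x)>\langle u,x-p\rangle\quad\text{whenever }h(p)=0,\ u\in\partial h(p),\ x\ne p.$$
A maximum of finitely many continuous affine functions is of polyhedral type when its constraint is consistent. Every continuous strictly convex function is of strict type. The following sufficient condition is elementary and holds in every locally convex space.

**Proposition 5.1** *Every consistent system $\sigma=[h_1,\dots,h_m]$ of functions of polyhedral or strict type satisfies S-CCCQ.*

*Proof* Let $P$ be the feasible set of the constraints of polyhedral type, and let $I$ index the remaining constraints. By (R3), $V(P)\subset M(\sigma)$. We may assume $I\ne\emptyset$. If all $h_i$, $i\in I$, are negative at some point of $P$, then (R1) and (R2) give CCCQ.

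Otherwise, (R1) and (R2) give a nonzero $t\in\mathbb R^I_+$ and $c\in V(P)$ such that
$$\varphi:=\sum_{i\in I}t_ih_i+c\ge0\quad\text{on }X.$$
Every term vanishes at a point $p\in A$. By the subdifferential sum rule, there are $u_i\in\partial h_i(p)$ with $\sum t_iu_i+\nabla c=0$. For $x\ne p$, it follows that
$$\varphi(x)=\sum_{t_i>0}t_i\big(h_i(x)-\langle u_i,x-p\rangle\big)>0.$$
Since $c\in M(\sigma)$, some surrogate set is contained in $\{\varphi\le0\}=\{p\}$. That set equals $A$, so S-CCCQ holds. □

For differentiable constraints in dimension at least three, these two types are the only possibilities. We use the Bishop–Phelps theorem [17]: a nonempty proper closed convex subset of a Banach space has a nonzero supporting functional.

**Theorem 5.1** *Let $X$ be a Banach space with $\dim X\ge3$. Let $h:X\to\mathbb R$ be continuous, convex and Gâteaux differentiable, with $A:=\{h\le0\}\ne\emptyset$. The following conditions are equivalent:*

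*(i) $h\in\mathcal E(X)$;*

*(ii) $[h]$ satisfies S-BCQ$_2$;*

*(iii) $h$ is of strict type, or $h=0$, or $h$ takes a negative value and $A$ is a half-space or a slab between two parallel hyperplanes.*

*Proof* In the last two cases of (iii), $h$ is of polyhedral type. So (iii) implies (i) by Proposition 5.1, and (i) implies (ii). Assume (ii).

First, suppose that $h\ge0$. Then $\nabla h=0$ on $A$, so $M([h])\cap V_0(A)=\{0\}$. By (L), the case $\dim A=1$ is impossible. If $\dim A\ge2$, then (L) and the Bishop–Phelps theorem give $A=X$, that is, $h=0$. If $A$ is a point, then $h$ is of strict type.

Next, suppose that $h$ takes a negative value. Let $h(p)=0$, and put $a:=\langle\nabla h(p),\cdot-p\rangle$. Then $a\ne0$ and $a\le h$. At each point of $A_a$, we have $h=a=0$ and $\nabla h=\nabla a$. Consequently,
$$M([h]_a)\cap V_0(A_a)\subset\mathbb Ra.\tag{5}$$
The system $[h]_a$ satisfies (L). Since $\dim X\ge3$, (5) excludes $\dim A_a=1$.

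If $\dim A_a\ge2$, apply the Bishop–Phelps theorem in the hyperplane $\{a=0\}$. Together with (L) and (5), it shows that $A_a$ is the whole hyperplane. The closed convex set $A\subset\{a\le0\}$ then contains a hyperplane and has nonempty interior. It is therefore a half-space or a slab.

If $A_a=\{p\}$, then (5) excludes the second alternative in Theorem 4.3 (c). Hence $\{th\le a\}=\{p\}$ for some $t\ge0$. The point $p$ minimizes $th-a$, so $t=1$. Thus $h(x)>a(x)$ for $x\ne p$. Unless $A$ is a half-space or a slab, this holds at every zero $p$, and $h$ is of strict type. □

**Remark 5.1** By Proposition 5.1 and Theorem 5.1, the Gâteaux differentiable members of $\mathcal E(X)$ form a qualification-free family in every infinite-dimensional Banach space. The failure in Theorem 3.3 therefore requires nonsmooth constraints.

Lagrange duality leaves much less freedom. Suppose that a system on $\mathbb R^n$ keeps [CQ2] under every consistent linear inequality. Then (3) holds for its feasible set at every point. By Proposition 4.1, that set is polyhedral at every point, and it is a polytope if bounded.

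In particular, for $n\ge2$, no differentiable scalar constraint with a nonempty bounded feasible set has this property. Under [CQ2], its normal cones have dimension at most one, whereas the normal cone at a vertex has dimension $n$.

The following examples show that the conditions studied above are distinct.

- On $\mathbb R^2$, the system $[x_1^2]$ satisfies S-CCCQ but not (L). It therefore fails S-CCCQ$_1$.
- Let $C\subset\mathbb R^3$ be the Lorentz cone. Then $[C]$ satisfies S-CCCQ$_1$, as does every nonempty ground set. It violates (P1), so it fails S-CCCQ$_2$. Thus the number two in Theorem 3.1 cannot be lowered.
- In the Euclidean plane, $\|x\|^2-1$ belongs to $\mathcal E(\mathbb R^2)$ by Proposition 5.1. The function $\|x\|-1$ has the same feasible set and also satisfies the Slater condition. It does not belong to $\mathcal E(\mathbb R^2)$, because Theorem 4.3 (c) fails for $a=x_1-1$.

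## 6 Conclusion

We have shown that, among Banach spaces, a largest qualification-free family exists exactly in finite dimension. Membership is tested against two affine inequalities. Table 1 lists the data that keep strong duality under all consistent finite systems of additional linear inequalities. By Theorem 3.2, any consistent finite combination of entries from its last column satisfies S-CCCQ.

| Data in $\mathbb R^n$ | Lagrange | surrogate |
|---|---|---|
| nonempty compact convex ground set | polytope | S-polyhedral set |
| differentiable convex constraint with nonempty bounded feasible set, $n\ge3$ | none | strict type |

**Table 1**

For unbounded ground sets, and for nonsmooth constraints with unbounded feasible sets, the geometric descriptions in Section 4 concern min-max duality only. Theorems 3.1–3.3 need no boundedness assumption.

## References

1. Jeyakumar, V.: Constraint qualifications characterizing Lagrangian duality in convex optimization. J. Optim. Theory Appl. **136**, 31–41 (2008)
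2. Boţ, R. I., Wanka, G.: An alternative formulation for a new closed cone constraint qualification. Nonlinear Anal. **64**, 1367–1381 (2006)
3. Rockafellar, R. T.: Ordinary convex programs without a duality gap. J. Optim. Theory Appl. **7**, 143–148 (1971)
4. Tseng, P.: Some convex programs without a duality gap. Math. Program. **116**, 553–578 (2009)
5. Glover, F.: A multiphase-dual algorithm for the zero-one integer programming problem. Oper. Res. **13**, 879–919 (1965)
6. Luenberger, D. G.: Quasi-convex programming. SIAM J. Appl. Math. **16**, 1090–1095 (1968)
7. Greenberg, H. J., Pierskalla, W. P.: Surrogate mathematical programming. Oper. Res. **18**, 924–939 (1970)
8. Penot, J. P., Volle, M.: Surrogate programming and multipliers in quasi-convex programming. SIAM J. Control Optim. **42**, 1994–2003 (2004)
9. Suzuki, S., Kuroiwa, D.: Necessary and sufficient constraint qualification for surrogate duality. J. Optim. Theory Appl. **152**, 366–377 (2012)
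10. Klee, V.: Maximal separation theorems for convex sets. Trans. Amer. Math. Soc. **134**, 133–147 (1968)
11. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
12. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
13. Borwein, J. M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
14. Scott, M. S.: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality. arXiv:2510.12244
15. Pataki, G.: Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717
16. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
17. Bishop, E., Phelps, R. R.: The support functionals of a convex set. In: Convexity, Proc. Sympos. Pure Math., Vol. 7, pp. 27–35. American Mathematical Society, Providence (1963)
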